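# A one-step sampler can outrun the chain that trains it

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-step implicit sampler (OSIS) is trained by repeatedly fitting a generator to a short MCMC refinement of its own output. Existing theory assumes an unconstrained generator and recovers the rate of Langevin dynamics, which is exponentially slow on multimodal targets. We prove that limiting the generator can remove this slowdown. With a Lipschitz constraint and the 2-Wasserstein loss, training dissipates KL divergence as birth–death Langevin dynamics does, although it never computes an importance weight or a density. For every smooth target on the $d$-dimensional torus, polynomially many iterations make the variance of the log density ratio small, so the modes that the sampler covers get the correct relative weights. With tempering, the sampler converges in KL on a class of targets that includes well-separated mixtures, in a number of iterations polynomial in the dimension and the smoothness constant. In fixed dimension, it converges on every smooth target with polynomially many MCMC calls, while the chain itself can need exponential time under every monotone tempering schedule. The results allow ULA and MALA refinements and inexact fits.

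## 1 Introduction

**The sampling problem.** We wish to sample from $\pi\propto e^{-\mathcal E}$, given the energy $\mathcal E$. Langevin algorithms learn the shape of each mode quickly, but the time they need to weigh the modes is exponential in the height of the barriers between them. The standard remedies add a nonlocal operation, such as resampling particles or exchanging temperatures.

**Amortised sampling by self-distillation.** Li et al. (2017) proposed to draw samples from a generator, improve them by a few MCMC steps, and fit the generator to the result. Pauline et al. (2026) developed this into OSIS, which uses a fixed divergence and samples in one network evaluation. They show that an idealised OSIS with an unconstrained generator inherits the convergence of Langevin dynamics. Their rates depend on the log-Sobolev constant of the target, and so are exponentially poor when barriers are high. They name multimodal targets as the main open challenge, and also leave tempering and discretised kernels open.

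**Can the student beat the teacher?** All that the generator learns about $\pi$ comes from the chain, so one might expect it to be no faster than the chain. However, on the ManyWell benchmark, Pauline et al. report that OSIS can outperform an equally long run of its own kernel.

We identify a mechanism that makes an exponential advantage possible. A Lipschitz generator that covers two modes must leave some mass on the barrier between them. The chain drains this mass, and the next fit puts it back. With the Wasserstein loss, the cycle acts like a siphon: its net effect is to move mass from overweighted modes to underweighted ones.

**Our contributions.** We start from a principle that holds for any class of smoothed generators:

1. We show that an OSIS iteration decreases KL at least as much as any nearby move within the class, after charging that move for its Wasserstein length (Theorem 4.1).

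A Lipschitz generator can reweight its output cheaply by deforming its latent space. This gives our main results:

2. For every smooth target, OSIS makes both the Fisher information and the log-variance divergence small in polynomially many iterations (Theorem 4.2).
3. With tempering, OSIS converges in KL whenever no metastable set gains too much weight during cooling (Theorem 4.4). This covers high-dimensional mixtures and all smooth targets in fixed dimension, and gives an exponential separation from the chain (§6).

Other classes make other moves cheap:

4. With a small amount of output dropout, OSIS is polynomially competitive with Gibbs sampling on blocks of bounded size. This needs no tempering and allows exponentially many modes (Theorem 4.5).

## 2 Proposed method: Distilling into a constrained generator

### 2.1 Preliminaries

**Problem setting.** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Functions on $\mathbb T^d$ are identified with periodic functions, and samples are reduced modulo 1. The energy is $C^2$, with $\|\nabla^2\mathcal E\|_{\rm op}\le\kappa$ for some $\kappa\ge1$. Hence $|\nabla\mathcal E|\le\kappa\sqrt d/2$ and $\max\mathcal E-\min\mathcal E\le\kappa d$. For $\beta\in[0,1]$, let $\pi_\beta\propto e^{-\beta\mathcal E}$.

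**Refinement kernels.** The kernel $K^h_\beta$ is any one of the following:

- the diffusion $dX_\tau=-\beta\nabla\mathcal E(X_\tau)\,d\tau+\sqrt2\,dB_\tau$, run for time $h$;
- one unadjusted Langevin (ULA) step $x\mapsto x-h\beta\nabla\mathcal E(x)+\sqrt{2h}\,\xi$, with $\xi\sim\mathcal N(0,I)$;
- one Metropolis-adjusted (MALA) step with this proposal, in which case we also assume that $\nabla^2\mathcal E$ is $\kappa$-Lipschitz.

**Generators.** Fix $s\in(0,1/4]$, and let $H_s$ be convolution with $\mathcal N(0,sI)$. We call a law *smoothed* if it equals $H_s\mu$ for some law $\mu$. Writing $q$ for the standard Gaussian on the latent space, define
$$\mathcal G(\ell)=\{H_s(G_\#q):\ n\ge1,\ G:\mathbb R^n\to\mathbb R^d\text{ is }\ell\text{-Lipschitz}\}.$$
A sample $G(z)+\sqrt s\,\xi$ costs one evaluation of $G$ and no evaluation of the energy. For $\ell\geq 1$ this class contains the uniform law: apply the Gaussian distribution function to each coordinate.

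### 2.2 Training objective

Let $\mathcal C$ be a class of laws. We call $\rho^+\in\mathcal C$ an *OSIS update of $\rho$ in $\mathcal C$* if
$$\mathcal W_2(\rho^+,K^h_\beta\rho)\le\inf_{\sigma\in\mathcal C}\mathcal W_2(\sigma,K^h_\beta\rho)+h^{5/4}.\tag{1}$$
This is the stop-gradient objective of Pauline et al., minimised up to a tolerance. Our results hold for every choice of updates satisfying (1).

> **Algorithm 1** (OSIS with a Lipschitz generator)
>
> **Require:** noise level $s$, bound $L$, step size $h$, inverse temperatures $\beta_0,\dots,\beta_{N-1}$.
>
> 1. Set $P=\lfloor L^{7/4}/h\rfloor$ and $L_k=L\cdot2^{(k\bmod P)/P}$. Let $\rho_0$ be uniform.
> 2. For $k=0,\dots,N-1$, let $\rho_{k+1}$ be an OSIS update of $\rho_k$ in $\mathcal G(L_{k+1})$, with kernel $K^h_{\beta_k}$.
> 3. Return $\rho_N$.

The Lipschitz bound rises slowly from $L$ towards $2L$, and is reset to $L$ every $P$ iterations.

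## 3 Connections and related work

**Connection to Langevin and birth–death dynamics.** For any smooth target, averaged Langevin Monte Carlo makes the Fisher information small in polynomial time, but this guarantee is blind to mode weights (Balasubramanian et al., 2022). McBride et al. (2026) discuss the resulting limits of Wasserstein-flow samplers, and Chehab et al. (2025) show that tempered Langevin dynamics can still take exponential time. Birth–death Langevin dynamics avoids the dependence on barriers by killing and duplicating particles according to $\log(\rho/\pi)$ (Lu et al., 2019; 2023). It requires an estimate of the current density. We obtain its dissipation inequality, on a slower time scale, from distillation alone.

**Connection to tempering with weights.** Polynomial guarantees for multimodal targets are known for simulated tempering (Ge et al., 2018), sequential Monte Carlo (Han et al., 2025) and annealed importance sampling (Agarwal et al., 2026; Son, 2026). These methods correct the weights explicitly using energy values. We do not improve their running times. Our point is that a generator makes such corrections by itself. Definition 4.3 is a functional version of the persistence of Woodard et al. (2009).

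**Connection to variational inference.** Lambert et al. (2022) identify Langevin dynamics projected onto Gaussians with variational inference. Mészáros & Santambrogio (2016) alternate diffusion with a Wasserstein projection to model crowd motion. Theorem 4.1 is a quantitative statement of this kind for arbitrary classes, and relates (1) to the scheme of Jordan et al. (1998). Fogliani et al. (2026) analyse mode collapse in annealed variational inference for a mixture of two Gaussians, with the student's weights held fixed.

**Connection to Lipschitz generative models.** Salmona et al. (2022) show that Lipschitz pushforwards of a Gaussian must place mass between separated modes, which limits their accuracy. Here that mass is useful, much as it is in umbrella sampling (Torrie & Valleau, 1977). Our latent deformations use the heat-flow map of Kim & Milman (2012).

## 4 Theoretical analysis

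Like Pauline et al., we assume that each fitting problem can be solved, here to the tolerance in (1), and we count iterations. Finite batches are treated in §5.

### 4.1 Setting

For $f=\log(\rho/\pi)$, write
$$\mathrm{KL}(\rho\|\pi)=\int f\,d\rho,\qquad \mathrm{FI}(\rho\|\pi)=\int|\nabla f|^2d\rho,\qquad \mathrm{LV}(\rho\|\pi)=\mathrm{Var}_\rho(f).$$
The last quantity is the log-variance divergence (Richter et al., 2020). Langevin dynamics dissipates KL at rate $\mathrm{FI}$, and birth–death Langevin dynamics at rate $\mathrm{FI}+\mathrm{LV}$.

Throughout, $\Lambda=(2d\kappa/s)^{c}$, where $c$ is a sufficiently large absolute constant. In proofs, $c$ may grow from one occurrence to the next. It is important that $\Lambda$ does not depend on $L$, $h$ or $N$.

### 4.2 Main results

All proofs are in Appendix A.

**Comparison with moves in the class.**

**Theorem 4.1** (One step of OSIS). *Let $\mathcal C$ be any class of smoothed laws, let $\rho$ be smoothed, and let $h\le1/\Lambda$. Let $\rho^+$ satisfy (1). Then every $\sigma\in\mathcal C$ with $\mathcal W_2(\sigma,\rho)\le h$ satisfies*
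$$\mathrm{KL}(\rho^+\|\pi_\beta)\le\mathrm{KL}(\rho\|\pi_\beta)+\int\log\frac{\rho}{\pi_\beta}\,d(\sigma-\rho)+\frac{\mathcal W_2^2(\sigma,\rho)}{2h}+\Lambda h^{5/4}.$$

The class need not be convex. The competitor $\sigma$ is used only in the analysis, so it may depend on intractable quantities such as the density of $\rho$.

**Correct relative weights for every target.**

**Theorem 4.2** (Birth–death dissipation). *Run Algorithm 1 with $\beta_k=1$, $L\ge\Lambda$ and $h\le L^{-12}$. Put $T=Nh/(8L^2)$. Then*
$$\frac1N\sum_{k<N}\big[\mathrm{FI}(\rho_k\|\pi)+\mathrm{LV}(\rho_k\|\pi)\big]\le\frac{8\kappa d}{T}+8\kappa^2ds+\frac{\Lambda}{L^{1/4}}.$$
*In particular, the average can be made at most $\varepsilon$ with $N=\mathrm{poly}(d,\kappa,1/\varepsilon)$.*

To interpret this, suppose that $\mathrm{LV}(\rho\|\pi)\le\delta^3<1$, and let $A=\{|f-\int f\,d\rho|\le\delta\}$. Chebyshev's inequality gives $\rho(A^c)\le\delta$, and $\rho(\cdot\mid A)\ge e^{-2\delta}\pi(\cdot\mid A)$. Therefore
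$$\mathrm{TV}\big(\rho,\pi(\cdot\mid A)\big)\le3\delta.$$
The sampler may miss some regions, but it weighs the rest correctly.

**Convergence with tempering.** Tempering prevents missed regions, provided that no metastable set gains too much weight as the temperature falls.

**Definition 4.3** (Persistence). Let $C\ge0$, $w\in(0,1]$ and $M\ge1$. The energy is *$(C,w,M)$-persistent* if there is a nonincreasing $\gamma:[0,1]\to[0,\infty)$ with $\int_0^1\gamma\le\log M$ such that
$$\int g^2\,\partial_\beta\pi_\beta\,dx\le\gamma(\beta)\int g^2d\pi_\beta+C\int|\nabla g|^2d\pi_\beta\tag{2}$$
for all $\beta\in[0,1]$ and all Lipschitz $g$ with $\pi_\beta(g\ne0)\le w$.

When $g$ approximates the indicator of a metastable set, the last term is negligible, and (2) bounds the growth rate of the set's weight. Sets of weight above $w$ are not constrained at all.

**Theorem 4.4** (Convergence of tempered OSIS). *Let $\mathcal E$ be $(C,w,M)$-persistent. Run Algorithm 1 with $\beta_k=k/N$, $L\ge\Lambda$, $h\le L^{-12}$ and $T=Nh/(8L^2)\ge8C+1$. If*
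$$8M^2\left(\frac{200\kappa^2d^2}{T}+T\kappa^2ds+\frac{\Lambda T}{L^{1/4}}\right)\le\varepsilon\le\frac w8,\tag{3}$$
*then $\mathrm{KL}(\rho_N\|\pi)\le\varepsilon$. In particular, for $\varepsilon\le w/8$, this accuracy is attained with*
$$N,\ L,\ 1/h,\ 1/s\ \le\ \mathrm{poly}(d,\kappa,C,M,1/\varepsilon),$$
*where the degree of the polynomial is an absolute constant.*

**Beyond tempering.** Let $Q_s$ be the kernel that replaces each coordinate by a uniform variable, independently with probability $s$, and then applies $H_s$. Let $\mathcal D_s$ be the class of all laws $Q_s\mu$. These are the laws of arbitrary generators followed by this output dropout.

Say that $\pi$ has *Gibbs rate $\alpha>0$ with blocks of size $b$* if, for every smoothed $\rho$, some set $U$ of at most $b$ coordinates satisfies
$$\mathrm{KL}(\rho_{U^c}\|\pi_{U^c})\le(1-\alpha)\,\mathrm{KL}(\rho\|\pi),\tag{4}$$
where subscripts denote marginals. The left side is the divergence that remains after a Gibbs update of $U$. Thus (4) follows from block factorisation of entropy, a standard criterion for fast Gibbs sampling (Caputo & Parisi, 2021).

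**Theorem 4.5** (Comparison with Gibbs sampling). *Assume (4). Let $\rho_0$ be uniform, and let $\rho_{k+1}$ be an OSIS update of $\rho_k$ in $\mathcal D_s$, with $\beta=1$ and $h\le s^{8b}/\Lambda$. Then, for all $k$,*
$$\mathrm{KL}(\rho_k\|\pi)\le\kappa d\,\exp(-\alpha s^{2b+1}hk)+3\kappa d\sqrt s/\alpha.$$
*Hence $(2d\kappa/(\alpha\varepsilon))^{O(b)}$ iterations give accuracy $\varepsilon\in(0,1)$.*

## 5 Practical considerations

**Finite batches.** The refined law can be replaced by a sample from it.

**Corollary 5.1.** *At each of $N$ iterations, draw $B$ independent samples from $\rho_k$ and apply the kernel once to each. Choose $\rho_{k+1}$ to minimise the $\mathcal W_2$ distance to their empirical measure over the class, up to error $h^{5/4}/3$. If*
$$B\ge\big\lceil(18dN/\delta)^{1/2}h^{-5/4}\big\rceil^{d+4},$$
*then (1) holds at all $N$ iterations with probability at least $1-\delta$.*

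In fixed dimension, the total number $NB$ of kernel calls is therefore polynomial. In growing dimension, our polynomial bounds concern the number of iterations and the accuracy of each fit. The batch size above is exponential in $d$.

**Accuracy of the fit.** The tolerance in (1) is only polynomially small, and the errors may be adversarial. The results therefore do not rely on tracking exponentially rare barrier crossings. Moreover, the proofs compare each fit with at most two explicit competitors, and any fit in the class that does as well as these suffices.

## 6 Examples

**Corollary 6.1.** *For $\varepsilon\in(0,1)$, tempered Algorithm 1 attains $\mathrm{KL}(\rho_N\|\pi)\le\varepsilon$ in the following cases.*

*(a) **Arbitrary energies.** One can always take $N\le(2\kappa)^{O(d)}\varepsilon^{-O(1)}$.*

*(b) **Mixtures.** Suppose that each $\pi_\beta$ is within a factor $r$, above and below, of a mixture whose weights are at least $p$ and whose components have Poincaré constant at most $C_P$. Then one can take $N\le\mathrm{poly}(d,\kappa,r,C_P,1/p,1/\varepsilon)$.*

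*(c) The hypothesis of (b) holds with $r=1/p$ and $C_P=1/8$ for*
$$\pi(x)\propto\sum_jp_j\exp\Big(-\sum_{i=1}^d\psi(x_i-m_{ji})\Big),\qquad p_j\ge p,\quad\sum_jp_j=1,$$
*where the centres are arbitrary and $\psi$ is $C^2$, even, 1-periodic and nondecreasing on $[0,1/2]$.*

Case (c) includes mixtures of von Mises distributions, the periodic analogue of Gaussian mixtures.

**ManyWell.** A product of one-dimensional laws satisfies (4) with $b=1$ and $\alpha=1/d$, by tensorisation of entropy. Theorem 4.5 therefore handles a product of periodic double wells, which has $2^d$ modes, in $\mathrm{poly}(d,\kappa,1/\varepsilon)$ iterations.

**OSIS against its own kernel.** With an unconstrained generator and exact fits, OSIS reproduces the law of its chain. For the exact kernel, this is the idealised iteration of Pauline et al. with step size $\eta=1$. The following example, in the spirit of Chehab et al. (2025), shows what is then lost.

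**Proposition 6.2.** *There is $c_0>0$ such that, for all large $\kappa$, some smooth energy on $\mathbb T^1$ with $|\mathcal E''|\le\kappa$ has the following property. For every nondecreasing schedule $\beta:[0,\infty)\to[0,1]$, the tempered Langevin diffusion started from the uniform law satisfies*
$$\mathrm{TV}(\mathrm{Law}(X_\tau),\pi)\ge1/5\qquad\text{for all }\tau\le e^{c_0\kappa}.$$

On this target, Corollaries 5.1 and 6.1(a) show that Algorithm 1 reaches accuracy $\varepsilon$, with probability $1-\delta$, using $\mathrm{poly}(\kappa,1/\varepsilon,1/\delta)$ short runs of the same diffusion.

## 7 Conclusion

The mixing time of the refinement kernel does not limit a self-distilled sampler. Under the Wasserstein loss, the sampler competes with every move that is cheap within its model class. For Lipschitz generators, these moves include reweighting distant modes.

Our analysis is on the torus, its exponents are large, and it does not bound the cost of solving each fit. It does not cover the sliced Wasserstein loss, which Pauline et al. used for their ManyWell comparison. We also do not know whether a constant Lipschitz bound can replace the cycle between $L$ and $2L$.

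## A Extended theoretical analysis

### A.1 Additional notation and standard facts

On the torus, $\mathcal W_2^2(\rho,\sigma)$ is the infimum of $\mathbb E|V|^2$ over $X\sim\rho$ and $\mathbb R^d$-valued $V$ with $X+V\sim\sigma$. Convolving both laws with the same noise does not increase it.

We use the following standard results (Bakry et al., 2014; Santambrogio, 2015).

- Pinsker: $\|\rho-\sigma\|_{L^1}^2\le2\,\mathrm{KL}(\sigma\|\rho)$.
- Gaussian Poincaré: $\mathrm{Var}_q(g)\le\int|\nabla g|^2dq$.
- Talagrand: $\mathcal W_2^2(\nu,q)\le2\,\mathrm{KL}(\nu\|q)$.
- Brenier: every compactly supported law on $\mathbb R^d$ is $(\nabla\varphi)_\#q$ for a convex $\varphi:\mathbb R^d\to\mathbb R$.
- Benamou–Brenier: if $\partial_\tau p_\tau+\operatorname{div}j_\tau=0$, then $\mathcal W_2^2(p_0,p_1)\le\int_0^1\!\int|j_\tau|^2/p_\tau\,dx\,d\tau$.

The energy $\beta\mathcal E$ satisfies the same assumptions as $\mathcal E$. In arguments about a single iteration we therefore take $\beta=1$, and write $K=K_1^h$ and $f=\log(\rho/\pi)$.

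### A.2 Proof of the comparison theorem

**Lemma A.1** (Regularity). *If $\rho$ and $\sigma$ are smoothed, then $\log\rho$, $f$ and $\log(\sigma/\rho)$ are bounded by $\Lambda$, as are their first and second derivatives.*

*Proof.* Write $X=Y+V\sim\rho$, with $V\sim\mathcal N(0,sI)$ independent of $Y$. Differentiating the convolution gives
$$\nabla\log\rho(x)=-\frac{\mathbb E[V\mid X=x]}s,\qquad\nabla^2\log\rho(x)=\frac{\mathrm{Cov}(V\mid X=x)}{s^2}-\frac Is.\tag{5}$$
Given $X$ and $Y$, each $V_i$ is a discrete Gaussian on a coset of $\mathbb Z$. Since $s\le1/4$, a point $v$ with $|v|\ge1/2$ has at most $e^{-2(v^2-1/4)}$ times the weight of the point nearest to 0. So $\mathbb E[V_i^2\mid X,Y]$ is bounded by an absolute constant, and $\|\nabla^2\log\rho\|\le\Lambda$.

The three functions thus have Hessians bounded by $\Lambda$. Each has a zero and a critical point on the torus, which gives the other bounds. ∎

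**Lemma A.2** (The refinement is a gradient step). *If $\rho$ is smoothed and $h\le1/\Lambda$, then*
$$\mathcal W_2\big(K\rho,(\mathrm{Id}-h\nabla f)_\#\rho\big)\le\Lambda h^{5/4}.$$

*Proof.* Consider ULA first. Evaluating the drift after adding the noise, instead of before, changes the output by at most $h\kappa\sqrt{2h}\,|\xi|$. So $K\rho$ is within $\Lambda h^{3/2}$ of $(\mathrm{Id}-h\nabla\mathcal E)_\#H_{2h}\rho$.

The laws $p_\tau=H_{2\tau}\rho$ solve the heat equation. Hence $p_h=(\Phi_h)_\#\rho$, where $\Phi_\tau$ is the flow of $-\nabla\log p_\tau$. Now $\nabla\log p_\tau(x)$ is a weighted average of $\nabla\log\rho(x-V)$ over $V\sim\mathcal N(0,2\tau I)$, with weights $\rho(x-V)/\rho(x)\in[e^{-\Lambda|V|},e^{\Lambda|V|}]$. By Lemma A.1, it differs from $\nabla\log\rho(x)$ by at most $\Lambda\sqrt\tau$ for $\tau\le h$. It follows that
$$|\Phi_h(x)-x+h\nabla\log\rho(x)|\le\Lambda h^{3/2}.$$
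Thus $(\mathrm{Id}-h\nabla\mathcal E)\circ\Phi_h$ is uniformly within $\Lambda h^{3/2}$ of $\mathrm{Id}-h\nabla f$, which proves the claim for ULA.

Driven by the same Brownian motion, the diffusion and ULA differ by at most $\kappa\int_0^h|X_\tau-X_0|\,d\tau$. This has $L^2$ norm at most $\Lambda h^{3/2}$.

For MALA, the log acceptance ratio of a proposal $x\to y$ is
$$\mathcal E(x)-\mathcal E(y)+\tfrac12(y-x)\cdot(\nabla\mathcal E(x)+\nabla\mathcal E(y))+\tfrac h4\big(|\nabla\mathcal E(x)|^2-|\nabla\mathcal E(y)|^2\big).$$
By the error bound for the trapezoidal rule, the rejection probability is at most $\Lambda(|y-x|^3+h|y-x|)$. With a shared proposal, MALA and ULA differ only on rejection, and then by $|y-x|$. Their mean squared difference is at most $\Lambda h^{5/2}$. ∎

**Lemma A.3** (Interpolation). *Smoothed laws satisfy $\mathrm{KL}(\sigma\|\rho)\le\Lambda\,\mathcal W_2(\sigma,\rho)^{4/3}$.*

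*Proof.* Put $g=\log(\sigma/\rho)$, $W=\mathcal W_2(\sigma,\rho)$ and $I=\int|\nabla g|^2d\rho$. Let
$$J=\int g\,d(\sigma-\rho)=\mathrm{KL}(\sigma\|\rho)+\mathrm{KL}(\rho\|\sigma).$$
Taylor expansion along an optimal coupling gives $J\le\sqrt I\,W+\Lambda W^2$.

The function $u=\operatorname{div}(\sigma\nabla g)/\sigma$ is bounded by $\Lambda$. Integration by parts gives $\int u\,d\sigma=0$ and $\int u\,d\rho=I$. By Pinsker's inequality, $I\le\Lambda\sqrt J$. Hence $J\le\Lambda(J^{1/4}W+W^2)$, so $J\le\Lambda(W^{4/3}+W^2)$. The claim follows since $W\le\sqrt d$. ∎

*Proof of Theorem 4.1.* Let $\nu=(\mathrm{Id}-h\nabla f)_\#\rho$. For any law $\sigma'$,
$$\mathcal W_2^2(\sigma',\nu)=\inf\big\{\mathbb E|V+h\nabla f(X)|^2:\ X\sim\rho,\ X+V\sim\sigma'\big\}.$$
For each admissible pair, Taylor's theorem gives
$$\Big|\mathbb E[\nabla f(X)\cdot V]-\int f\,d(\sigma'-\rho)\Big|\le\Lambda\,\mathbb E|V|^2.$$
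Expand the square and take the infimum, using $h\le1/\Lambda$. This yields
$$\Big|\mathcal W_2^2(\sigma',\nu)-\mathcal W_2^2(\sigma',\rho)-2h\int f\,d(\sigma'-\rho)-h^2\mathrm{FI}(\rho\|\pi)\Big|\le\Lambda h\,\mathcal W_2^2(\sigma',\rho).\tag{6}$$

By (1) and Lemma A.2, $\mathcal W_2(\rho^+,\nu)\le\mathcal W_2(\sigma,\nu)+\Lambda h^{5/4}$. Also $\mathcal W_2(\rho,\nu)\le\Lambda h$. So all distances among $\rho,\nu,\sigma,\rho^+$ are at most $\Lambda h$, and
$$\mathcal W_2^2(\rho^+,\nu)\le\mathcal W_2^2(\sigma,\nu)+\Lambda h^{9/4}.$$
Apply (6) to both sides, drop $\mathcal W_2^2(\rho^+,\rho)\ge0$, and divide by $2h$:
$$\int f\,d(\rho^+-\rho)\le\int f\,d(\sigma-\rho)+\frac{\mathcal W_2^2(\sigma,\rho)}{2h}+\Lambda h^{5/4}.$$
Finally,
$$\mathrm{KL}(\rho^+\|\pi)-\mathrm{KL}(\rho\|\pi)=\int f\,d(\rho^+-\rho)+\mathrm{KL}(\rho^+\|\rho),\tag{7}$$
and the last term is at most $\Lambda h^{4/3}$ by Lemma A.3. ∎

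### A.3 Dissipation for Lipschitz generators

The next two lemmas pull in opposite directions. Reweighting increases the Lipschitz constant, but at a relative rate that is only logarithmic in $L$. Resetting the constant perturbs the law, but only by $O(L^{-1/2})$. The gap between these two rates makes the resets affordable.

**Lemma A.4** (Reweighting the latent variable). *Let $F:\mathbb R^n\to\mathbb R$ satisfy $\int F\,dq=1$, $|F-1|\le a\le1/2$ and $\mathrm{Lip}(F)\le aL$, with $L\ge1$. Then $Fq=\Psi_\#q$ for a map with $\mathrm{Lip}(\Psi)\le e^{4a(1+\log L)}$.*

*Proof.* We use the construction of Kim & Milman (2012). Put $v=1-e^{-2\tau}$ and $F_\tau(z)=\mathbb EF(e^{-\tau}z+\sqrt v\,\xi)\ge1/2$. Gaussian integration by parts gives
$$\nabla^2F_\tau=\frac{e^{-2\tau}}v\,\mathbb E\big[(F-1)(\xi\xi^\top-I)\big]=\frac{e^{-2\tau}}{\sqrt v}\,\mathbb E\big[\nabla F\,\xi^\top\big].$$
Therefore $\|\nabla^2F_\tau\|_{\rm op}/F_\tau\le\theta_\tau:=4ae^{-2\tau}\min(1/v,L/\sqrt v)$, and $\nabla^2\log F_\tau\preceq\theta_\tau I$. Moreover,
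$$\int_0^\infty\theta_\tau\,d\tau=2a\int_0^1\min(1/v,L/\sqrt v)\,dv=4a(1+\log L).$$

The field $-\nabla\log F_\tau$ is bounded by $2aLe^{-\tau}$, and its Lipschitz constant is integrable in $\tau$. Its flow $\Phi_\tau$ is thus a bijection with uniformly bounded displacement. Since $\partial_\tau(F_\tau q)=\operatorname{div}(q\nabla F_\tau)$, the flow sends $Fq$ to $F_\tau q$.

Distances shrink along the flow at rate at most $\theta_\tau$, so $\Phi_\tau^{-1}$ has the stated Lipschitz bound. As $\tau\to\infty$, $F_\tau q\to q$ in total variation. Take $\Psi$ to be a locally uniform subsequential limit of $\Phi_\tau^{-1}$. ∎

**Lemma A.5** (Lipschitz approximation). *For every law $\mu$ on $\mathbb T^d$ and $L\ge1$, some $L$-Lipschitz $G:\mathbb R^d\to\mathbb R^d$ satisfies $\mathcal W_2^2(G_\#q,\mu)\le d^2/L$.*

*Proof.* Lift $\mu$ to $[-1/2,1/2)^d$, and let $\nabla\varphi$ be the Brenier map from $q$. Then $|\nabla\varphi|\le\sqrt d/2$. The proximal map $J=(\mathrm{Id}+\partial\varphi/L)^{-1}$ is onto, and both $J$ and $\mathrm{Id}-J$ are 1-Lipschitz. Set $G=L(\mathrm{Id}-J)$, so that $G(z)\in\partial\varphi(J(z))$.

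Monotonicity of $\partial\varphi$ gives $(\nabla\varphi-G)\cdot G\ge0$ almost everywhere. Hence
$$|\nabla\varphi-G|^2\le|\nabla\varphi|^2-|G|^2.$$

If $\varphi$ is differentiable at $y=J(z)$, then $z=y+\nabla\varphi(y)/L$ and $G(z)=\nabla\varphi(y)$. Under a 1-Lipschitz surjection, the preimage of a set has at least the volume of the set. Consequently
$$\int|G|^2dq\ge\int|\nabla\varphi(y)|^2\,q\Big(y+\frac{\nabla\varphi(y)}L\Big)dy\ge\int|\nabla\varphi|^2\Big(1-\frac{y\cdot\nabla\varphi}L-\frac{|\nabla\varphi|^2}{2L^2}\Big)dq.$$
Combining the two displays gives $\int|\nabla\varphi-G|^2dq\le\frac d4\big(\frac d{2L}+\frac d{8L^2}\big)\le d^2/L$. ∎

**Proposition A.6** (Dissipation). *In Algorithm 1, let $L\ge\Lambda$ and $h\le L^{-12}$. Put $t=h/(8L^2)$ and $T=Nt$. Then $\mathcal W_2(\rho_{k+1},\rho_k)\le\Lambda L^{-1/2}$ for all $k$, and*
$$\mathrm{KL}(\rho_{k+1}\|\pi_{\beta_k})\le\mathrm{KL}(\rho_k\|\pi_{\beta_k})-\frac t8(\mathrm{FI}+\mathrm{LV})(\rho_k\|\pi_{\beta_k})+e_k,\tag{8}$$
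*where $e_k\ge0$ and $\sum_{k<N}e_k\le T(\kappa^2ds+\Lambda L^{-1/4})$.*

*Proof.* Write $\rho=\rho_k=H_s\mu$, where $\mu=G_\#q$ and $\mathrm{Lip}(G)\le L_k\le2L$. Let $Y\sim\mu$ and $X=Y+\sqrt s\,\xi$. The choice of $P$ gives
$$8tL^{1/4}\le1/P\le16tL^{1/4}.$$

Suppose first that $P$ does not divide $k+1$. Since $L\ge\Lambda$,
$$L_{k+1}=2^{1/P}L_k\ge e^{\Lambda t(1+\log L)}L_k.\tag{9}$$
We construct two competitors in $\mathcal G(L_{k+1})$.

*A Langevin move.* Let $G_1(z,z')=G(z)-t\nabla\mathcal E(G(z))+\sqrt{2t}\,z'$. Its Lipschitz constant is at most
$$\big((1+t\kappa)^2L_k^2+2t\big)^{1/2}\le e^{(\kappa+1)t}L_k.$$
By (9), $\sigma_1=H_s((G_1)_\#q)$ belongs to $\mathcal G(L_{k+1})$. It is the law of $X+V$, where
$$V=-t\nabla\mathcal E(Y)+\big(\sqrt{s+2t}-\sqrt s\big)\xi.$$
Thus $\mathcal W_2(\sigma_1,\rho)\le\Lambda t\le h$. By (5), $\mathbb E[\xi\mid X]=-\sqrt s\,\nabla\log\rho(X)$. Taylor expansion and Young's inequality now give
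$$\begin{aligned}\int f\,d(\sigma_1-\rho)&\le-t\,\mathbb E\big[\nabla f(X)\cdot\big(\nabla f(X)+\nabla\mathcal E(Y)-\nabla\mathcal E(X)\big)\big]+\Lambda t^2\\&\le-\tfrac t2\mathrm{FI}+\tfrac t2\kappa^2ds+\Lambda t^2.\end{aligned}$$
We have $t^2/h\le t/L$ and $h^{5/4}\le8t/L$. So Theorem 4.1 yields
$$\mathrm{KL}(\rho_{k+1}\|\pi)-\mathrm{KL}(\rho\|\pi)\le-\tfrac t2\mathrm{FI}+t(\kappa^2ds+\Lambda/L).\tag{10}$$

*A reweighting move.* Define
$$\chi(y)=\mathbb Ef(y+\sqrt s\,\xi)-\int f\,d\rho,\qquad v=\int\chi^2d\mu.$$
Then $\int\chi\,d\mu=0$ and $|\chi|,|\nabla\chi|\le\Lambda$. Apply Lemma A.4 to $F=1-t\,\chi\circ G$, with $a=\Lambda t$. The generator $G\circ\Psi$ has law $(1-t\chi)\mu$. By (9), $\sigma_2=H_s((1-t\chi)\mu)$ belongs to $\mathcal G(L_{k+1})$.

By construction, $\int f\,d(\sigma_2-\rho)=-tv$. To bound the length of this move, we transport in the latent space. Talagrand's inequality and $\mathrm{KL}(Fq\|q)\le\int(F-1)^2dq$ give
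$$\mathcal W_2^2(\sigma_2,\rho)\le4L^2\,\mathcal W_2^2(Fq,q)\le8L^2t^2v=htv\le h^2.$$
Theorem 4.1 therefore yields
$$\mathrm{KL}(\rho_{k+1}\|\pi)-\mathrm{KL}(\rho\|\pi)\le-\tfrac t2v+\Lambda t/L.\tag{11}$$

Conditioning on $Y$ and using the Gaussian Poincaré inequality gives $\mathrm{LV}\le v+s\,\mathrm{FI}$. Averaging (10) and (11) then proves (8), with $e_k=t(\kappa^2ds+\Lambda/L)$. The proof of Theorem 4.1 also gives $\mathcal W_2(\rho_{k+1},\rho)\le\Lambda h$.

*Resets.* Suppose now that $P$ divides $k+1$. By Lemma A.5, $\mathcal G(L)$ contains a law within $d/\sqrt L$ of $\rho$. Since $\mathcal W_2(K\rho,\rho)\le\Lambda h$, condition (1) gives $\mathcal W_2(\rho_{k+1},\rho)\le\Lambda/\sqrt L$.

By (7) and Lemmas A.1 and A.3, KL increases by at most $\Lambda/\sqrt L$. As $\mathrm{FI}+\mathrm{LV}\le\Lambda$, inequality (8) holds with $e_k=\Lambda/\sqrt L$. There are at most $N/P\le16TL^{1/4}$ resets, so together they contribute at most $\Lambda TL^{-1/4}$. ∎

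*Proof of Theorem 4.2.* Sum (8) over $k<N$, use $\mathrm{KL}(\rho_0\|\pi)\le\kappa d$, and divide by $T/8$. To obtain accuracy $\varepsilon$, choose $T$ and $s$ first, then $L$, and then $h=L^{-12}$. This gives $N=8L^{14}T$. Rounding $N$ up changes $T$ by less than 1. ∎

### A.4 Proof of convergence with tempering

Put $D=\kappa d$ and $S_\beta=\partial_\beta\log\pi_\beta=\int\mathcal E\,d\pi_\beta-\mathcal E$. Then $|S_\beta|\le D$ and $\int S_\beta\,d\pi_\beta=0$. Replacing $\gamma$ by $\min(\gamma,D)$ preserves (2), so we assume $\gamma\le D$.

**Lemma A.7** (The cost of cooling). *Let $\mathcal E$ be $(C,w,M)$-persistent, and let $\rho$ be smoothed with $a=\mathrm{KL}(\rho\|\pi_\beta)\le w/8$. Then*
$$-\int S_\beta\,d\rho\le2\gamma(\beta)\,a+C\,\mathrm{FI}(\rho\|\pi_\beta)+10D\sqrt{\mathrm{LV}(\rho\|\pi_\beta)}.$$

*Proof.* Let $u=e^{-a}\rho/\pi_\beta$ and $g=(1-2\sqrt u)_+$. The function $g$ is a soft indicator of the region that $\rho$ misses.

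On $\{g\ne0\}$, the ratio $x=\rho/\pi_\beta$ is less than $e^a/4<1/2$, so $x\log x-x+1\ge1/8$ there. This function is nonnegative and integrates to $a$ under $\pi_\beta$. Hence $\pi_\beta(g\ne0)\le8a\le w$, and (2) applies to $g$. Also,
$$\int|\nabla g|^2d\pi_\beta\le\int u\,|\nabla\log u|^2d\pi_\beta=e^{-a}\,\mathrm{FI}.$$

We claim that $|1-u-g^2|\le(3\sqrt u+u)|\log u|$. There are three cases:

- For $u\le1/4$, the left side is $4\sqrt u-5u$, and $3|\log u|\ge4$.
- For $1/4\le u\le1$, it is $1-u\le|\log u|\le2\sqrt u\,|\log u|$.
- For $u\ge1$, it is $u-1\le u\log u$.

Since $\int u\,d\pi_\beta=e^{-a}\le1$ and $\int u\log^2u\,d\pi_\beta=e^{-a}\mathrm{LV}$, Cauchy–Schwarz gives
$$\int|1-u-g^2|\,d\pi_\beta\le4\sqrt{\mathrm{LV}},\qquad\int g^2d\pi_\beta\le1-e^{-a}+4\sqrt{\mathrm{LV}}.$$
Using these bounds and (2),
$$\begin{aligned}-\int S_\beta\,d\rho&=e^a\int(1-u)S_\beta\,d\pi_\beta\le e^a\Big(\int g^2S_\beta\,d\pi_\beta+4D\sqrt{\mathrm{LV}}\Big)\\&\le\gamma(\beta)(e^a-1)+C\,\mathrm{FI}+8e^aD\sqrt{\mathrm{LV}}.\end{aligned}$$
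The claim follows because $a\le1/8$. ∎

*Proof of Theorem 4.4.* Let $a_k=\mathrm{KL}(\rho_k\|\pi_{k/N})$. We prove $a_k\le\varepsilon$ by induction, starting from $a_0=0$.

Assume that the bound holds up to $k$, and write $\beta=k/N$. Since $\pi_{\beta+1/N}\propto e^{S_\beta/N}\pi_\beta$,
$$a_{k+1}=\mathrm{KL}(\rho_{k+1}\|\pi_\beta)-\frac1N\int S_\beta\,d\rho_{k+1}+\log\int e^{S_\beta/N}d\pi_\beta.$$
By Hoeffding's lemma, the last term is at most $D^2/N^2$. By Proposition A.6, replacing $\rho_{k+1}$ by $\rho_k$ in the middle term costs at most $\Lambda/(N\sqrt L)$. This also absorbs $D^2/N^2$, because $N\ge L$.

Apply (8) and Lemma A.7, with $t=T/N$. The Fisher information terms have nonpositive sum, since $T\ge8C$. The log-variance terms satisfy
$$10D\sqrt{\mathrm{LV}}-\tfrac T8\,\mathrm{LV}\le200D^2/T.$$
We obtain
$$a_{k+1}\le\Big(1+\frac{2\gamma(k/N)}N\Big)a_k+e_k+\frac1N\Big(\frac{200D^2}T+\frac\Lambda{\sqrt L}\Big).$$
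The same inequality holds at all earlier steps.

Since $\gamma$ is nonincreasing and $N\ge D$, we have $\frac1N\sum_{j<N}\gamma(j/N)\le\log M+1$. The product of the growth factors is therefore at most $e^2M^2\le8M^2$. Unrolling the recursion bounds $a_{k+1}$ by the left side of (3), which closes the induction.

For the final assertion, choose $T$, then $s$, then $L$, so that each term on the left of (3) is at most $\varepsilon/6$. Take $h=L^{-12}$ and round $N=8L^{14}T$ up. Each choice is polynomial in the preceding ones. ∎

### A.5 Proof of the comparison with Gibbs sampling

*Proof of Theorem 4.5.* The kernel $Q_s$ adds independent noise to each coordinate, with a density that lies between $s$ and $s^{-1/2}$. The mean squared length of the noise on the torus is at most $2ds$. All laws in $\mathcal D_s$ are smoothed.

Write $\rho=\rho_k=Q_s\mu$, and choose $U$ as in (4). Draw $Y_{U^c}\sim\mu_{U^c}$ and $Y_U\sim\pi(\cdot\mid Y_{U^c})$. Let $X$ be the result of applying $Q_s$ to $Y$, and let $\rho'$ be its law. Then $\rho'\in\mathcal D_s$ and $\rho'_{U^c}=\rho_{U^c}$.

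Let $\mathsf h$ denote differential entropy. Conditioning reduces entropy and adding independent noise increases it, so
$$\mathsf h(X_U\mid X_{U^c})\ge\mathsf h(X_U\mid X_{U^c},Y_{U^c})=\mathsf h(X_U\mid Y_{U^c})\ge\mathsf h(Y_U\mid Y_{U^c}).$$
The function $\zeta(x)=-\log\pi(x_U\mid x_{U^c})$ is $\kappa\sqrt d$-Lipschitz, and $\mathsf h(Y_U\mid Y_{U^c})=\mathbb E\zeta(Y)$. By the chain rule and (4),
$$\mathrm{KL}(\rho'\|\pi)\le\mathrm{KL}(\rho_{U^c}\|\pi_{U^c})+\mathbb E[\zeta(X)-\zeta(Y)]\le(1-\alpha)\mathrm{KL}(\rho\|\pi)+2\kappa d\sqrt s.$$

Put $t=hs^{2b+1}$ and $\sigma=(1-t)\rho+t\rho'\in\mathcal D_s$. Identity (7), applied to $\rho'$, gives
$$\int f\,d(\sigma-\rho)\le t\big(-\alpha\,\mathrm{KL}(\rho\|\pi)+2\kappa d\sqrt s\big).$$

To bound the length of this move, fix $x_{U^c}$. The conditional densities $p$ and $p'$ of $x_U$ under $\rho$ and $\rho'$ are mixtures of translates of the noise density. They therefore lie in $[s^b,s^{-b/2}]$. By Fourier series, $p-p'=\operatorname{div}j$ for a field with $\|j\|_{L^2}\le\|p-p'\|_{L^2}\le s^{-b/2}$. Applying Benamou–Brenier on each such fibre, with flux $tj$, gives
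$$\mathcal W_2^2(\sigma,\rho)\le t^2s^{-2b}=hts\le h^2.$$

The assumption on $h$ gives $\Lambda h^{5/4}\le ts/2$. So Theorem 4.1 yields
$$\mathrm{KL}(\rho_{k+1}\|\pi)\le(1-\alpha t)\,\mathrm{KL}(\rho_k\|\pi)+3t\kappa d\sqrt s.$$
Iterating proves the bound. For accuracy $\varepsilon$, take $s=(\alpha\varepsilon/(6\kappa d))^2$ and $h=s^{8b}/\Lambda$. ∎

### A.6 Proofs for finite batches and examples

*Proof of Corollary 5.1.* Let $m=\lceil(18dN/\delta)^{1/2}h^{-5/4}\rceil$, and divide the torus into $m^d$ equal cubes. Condition on the past. Let $\nu$ be the refined law and $\hat\nu$ the empirical measure.

By Cauchy–Schwarz, the expected total variation distance between their vectors of cube masses is at most $\frac12\sqrt{m^d/B}\le m^{-2}$. Match mass within cubes as far as possible, and match the rest arbitrarily. This gives $\mathbb E\,\mathcal W_2^2(\hat\nu,\nu)\le2d/m^2$.

By Markov's inequality, $\mathcal W_2(\hat\nu,\nu)\le h^{5/4}/3$ except with probability $\delta/N$. On this event, the triangle inequality gives (1). A union bound finishes the proof. ∎

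*Proof of Corollary 6.1.* In (a) and (b), we verify persistence and apply Theorem 4.4 with accuracy $\min(\varepsilon,w/8)$.

(a) The function $\gamma(\beta)=\max S_\beta=\int\mathcal E\,d\pi_\beta-\min\mathcal E$ is nonincreasing. It satisfies (2) with $C=0$ and $w=1$. Moreover,
$$\int_0^1\gamma=-\log\int e^{-(\mathcal E-\min\mathcal E)}dx\le\frac d2\log(2\kappa).$$
For the last step, restrict the integral to the cube of side $\kappa^{-1/2}$ centred at a minimiser, where $\mathcal E-\min\mathcal E\le d/8$. So we may take $M=(2\kappa)^{d/2}$.

(b) Let $w=p/(2r)$. If $\pi_\beta(g\ne0)\le w$, then each component $\nu_j$ has $\nu_j(g\ne0)\le1/2$. By Cauchy–Schwarz,
$$\int g^2d\nu_j\le2\,\mathrm{Var}_{\nu_j}(g)\le2C_P\int|\nabla g|^2d\nu_j.$$
Averaging over components gives $\int g^2d\pi_\beta\le2r^2C_P\int|\nabla g|^2d\pi_\beta$. Thus (2) holds with $\gamma=0$ and $C=2Dr^2C_P$.

(c) Let $a_j$ denote the $j$-th exponential. As in Ge et al. (2018),
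$$\sum_jp_ja_j^\beta\le\Big(\sum_jp_ja_j\Big)^\beta\le\max_ja_j^\beta\le\frac1p\sum_jp_ja_j^\beta.$$
All the $a_j^\beta$ have the same integral, so we may take $r=1/p$.

Each component is a product of translates of an even density $\nu$ that is nonincreasing on $[0,1/2]$. For such a density,
$$\int_0^{1/2}(g(x)-g(0))^2\nu(x)\,dx\le\int_0^{1/2}x\int_0^xg'(y)^2\nu(y)\,dy\,dx\le\frac18\int_0^{1/2}g'^2\,\nu\,dx.$$
The same holds on $[-1/2,0]$. Since Poincaré inequalities tensorise, $C_P\le1/8$. ∎

*Proof of Proposition 6.2.* Fix a smooth, even, $\frac12$-periodic function $\psi$, with $\psi(x)=x^2$ near 0 and $\psi'>0$ on $(0,1/4)$. Fix a smooth even $\theta\ge0$ that equals 2 on $[-3,3]$ and vanishes outside $[-4,4]$. For large $\lambda$, define on $[0,1]$
$$\mathcal E_0=\lambda\psi,\qquad\mathcal E(x)=\mathcal E_0(x)+\theta\big(\sqrt\lambda\,(x-\tfrac12)\big).$$
Taking $\lambda$ to be a small constant multiple of $\kappa$ ensures $|\mathcal E''|\le\kappa$.

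Write $|x|\in[0,1/2]$ for the distance to 0 on the circle. By Laplace's method, the limit of $\pi(|x|\le1/4)$ as $\lambda\to\infty$ is at least $(1+e^{-2}+\operatorname{erfc}3)^{-1}>0.88$. It therefore suffices to show that $\mathbb P(|X_\tau|\le1/4)\le0.67$.

The function $F(x,\tau)=\mathbb P(|X_\tau|\le x)$ solves
$$\partial_\tau F=F''+\beta(\tau)\mathcal E'F',\qquad F(x,0)=2x.$$
Let $F_0$ be the corresponding function for $\mathcal E_0$. By symmetry, $F_0(1/4,\tau)=1/2$. The two energies agree on $[0,x_0]$, where $x_0=1/2-4/\sqrt\lambda$.

Put $\beta_*=10^{-3}$, and let $F_*$ be the distribution function of $|x|$ under the law proportional to $e^{-\beta_*\mathcal E_0}$. As $\lambda\to\infty$,
$$F_*(x_0)\to1-\tfrac12\operatorname{erf}(4\sqrt{\beta_*})>10/11.$$
Let $\tau_*=\sup\{\tau:\beta(\tau)\le\beta_*\}$, with $\tau_*=0$ if this set is empty.

*High temperatures.* On $[1/4,1/2]$ we have $\mathcal E_0'\le0$. So, up to time $\tau_*$, $F_*$ is a subsolution and $2x$ is a supersolution of the equation for $F_0$. All three functions agree at the endpoints, and $F_*\le2x$ by convexity. The parabolic comparison principle gives $F_*\le F_0\le2x$ on this interval.

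In particular, $1.1F_0(x_0,\tau)\ge1\ge F(x_0,\tau)$. A second comparison, on $[0,x_0]$, gives $F\le1.1F_0$. Hence $F(0.3,\tau)\le0.66$ for all $\tau\le\tau_*$.

*Low temperatures.* Fix a smooth $\omega\ge0$ that is positive exactly on $(0.25,0.3)$ and nondecreasing on $[0.25,0.28]$. Define $\phi$ on $[0,1/2]$ by
$$\phi(0)=1,\qquad\phi'=-\omega e^{\beta_*\mathcal E_0}/Z,\qquad Z=\int\omega e^{\beta_*\mathcal E_0}dx.$$
Then $\mathbf 1_{[0,1/4]}\le\phi\le\mathbf 1_{[0,0.3]}$. Since $\mathcal E'\phi'\ge0$, every $\beta\ge\beta_*$ satisfies
$$\phi''-\beta\mathcal E'\phi'\le-\omega'e^{\beta_*\mathcal E_0}/Z.$$
The right side can be positive only on $[0.28,0.3]$. There it is $O\big(e^{-\beta_*\lambda(\psi(0.27)-\psi(0.28))}\big)$, which is at most $e^{-2c_0\kappa}$ for some $c_0>0$ and all large $\kappa$.

For $\tau_*\le\tau\le e^{c_0\kappa}$, Itô's formula now gives
$$\mathbb P(|X_\tau|\le1/4)\le\mathbb E\,\phi(|X_\tau|)\le F(0.3,\tau_*)+\tau e^{-2c_0\kappa}\le0.67.\qquad∎$$
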